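# ERROR-DRIVEN LEARNING WITH LOCAL FEEDBACK: A RULE-INDEPENDENT SEPARATION OF HARMONIC GRAMMAR FROM OPTIMALITY THEORY

Claude

*Autonomous unpublished manuscript*

**Abstract** — Magri showed that the Perceptron learner for Harmonic Grammar (HG) can make exponentially many errors where the learner for Optimality Theory (OT) makes quadratically many. That result compares two update rules. This paper compares the frameworks, by giving both the same feedback and quantifying over all rules. A deterministic learner is *local* if each weight depends only on what its own constraint was told at past errors: its violation difference, and whether it was an undominated loser-preferrer. Memory, precision and computation are unrestricted. Gradual constraint demotion is local and makes at most $n(n-1)/2$ errors on OT-consistent data with $n$ constraints. The main theorem is that, for large $n$, every local HG learner makes $2^{\Omega(\sqrt n)}$ errors on some HG-consistent training sequence with binary constraints. If large violation counts are allowed, the bound becomes $2^{\Omega(n)}$, and throughout this range no local rule improves the Perceptron's worst-case margin bound by more than a constant factor. Finally, without the information about domination, every local rule is exponentially slow in the worst case in *both* frameworks, even when their typologies coincide.

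**Contents**

1. Introduction
2. Local error-driven learners
3. Uncoupled learning is slow in both frameworks
4. Local learning is much slower in HG than in OT
5. No local rule improves on the Perceptron's error-bound
6. Conclusions

Appendix A. Proofs of proposition 1 and theorem 1
Appendix B. Neutralizing the domination bit
Appendix C. Proofs of theorems 2, 3 and 4
References

## 1. Introduction

An error-driven learner revises its grammar each time the grammar fails on an incoming form. The standard measure of its efficiency is the largest number of errors that a consistent training sequence can cause. In OT (Prince and Smolensky 2004), that number is quadratic in the number of constraints (Tesar and Smolensky 1998; Magri 2012). In HG (Legendre, Miyata, and Smolensky 1990), the usual learner is the Perceptron (Boersma and Pater 2016). Magri (ms., 2016) shows that it can need exponentially many errors, even on a constraint set whose OT and HG typologies are the same. He takes this as evidence that strict domination supports error-driven learning better than weighting does.

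Is the slowness a property of HG, or only of the Perceptron? One could try a multiplicative rule, as Magri suggests. One could let the plasticity decay, or let each constraint adapt its own plasticity. Counterexamples to individual rules cannot exhaust these options. There is also an asymmetry in the comparison. The OT rule demotes only the *undominated* loser-preferring constraints, so each constraint is told something about the others. In the Perceptron, it is told nothing of the kind.

Section 2 removes the asymmetry. It defines *local* learners, in which every constraint receives the feedback used by gradual constraint demotion and may do anything with it. Local learners that ignore the information about domination are called *uncoupled*.

Section 3 shows that every uncoupled learner makes exponentially many errors on a small data set whose OT and HG typologies coincide. This holds whether the learner uses weights or rankings. Thus the contrast in Magri's counterexample can be traced to the feedback that the two rules use.

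Section 4 contains the main result: the frameworks differ even when the feedback is the same. With binary constraints, one local learner handles all OT-consistent data with quadratically many errors. Every local learner needs $2^{\Omega(\sqrt n)}$ errors on some HG-consistent data.

Section 5 shows that the Perceptron was a good choice of rule. When violation counts may be large, its margin bound is optimal among local learners up to a constant factor, over an exponentially large range of margins. Section 6 states the limits of these results. The body of the paper gives definitions, statements and informal explanations, and the appendices give the proofs.

## 2. Local error-driven learners

### 2.1. Error-driven learning in HG and OT

Fix constraints $C_1,\dots,C_n$. A piece of data compares an intended winner with a loser. It is summarized by an *elementary weighting condition* (EWC) $\mathbf a\in\mathbb Z^n$, where $a_k$ is the loser's number of violations of $C_k$ minus the winner's. The constraints in $W=\{k:a_k>0\}$ are *winner-preferring*, and those in $L=\{k:a_k<0\}$ are *loser-preferring*. Every integer vector is the EWC of an underlying form with two candidates. *Binary* constraints yield exactly the vectors in $\{-1,0,1\}^n$.

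The learner maintains a vector $\boldsymbol\theta$. Its components are non-negative weights in HG and real ranking values in OT. The learner makes an *error* under the following conditions.

(1) a. HG: $\langle\boldsymbol\theta,\mathbf a\rangle\le 0$.
  b. OT: $\max_{h\in W}\theta_h\le\max_{k\in L}\theta_k$.

Data are *HG-consistent* if some non-negative target vector $\boldsymbol\theta^*$ has $\langle\boldsymbol\theta^*,\mathbf a\rangle>0$ for all of them. They are *OT-consistent* if some ranking places, in each EWC, a winner-preferrer above all loser-preferrers. Finite OT-consistent data are HG-consistent, by exponential spacing of the weights.

A loser-preferrer $C_k$ is *undominated* if $\theta_k\ge\theta_h$ for every $h\in W$.

### 2.2. Local and uncoupled learners

At each error, every constraint $C_k$ receives a *report* $(a_k,b_k)$. The *domination bit* $b_k$ is 1 if $C_k$ is an undominated loser-preferrer, and 0 otherwise.

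(2) A learner is **local** if there are functions $f_1,\dots,f_n$ such that, after $t$ errors,
$$\theta_k=f_k\big((a_k^1,b_k^1),\dots,(a_k^t,b_k^t)\big).$$
It is **uncoupled** if these functions ignore the domination bits.

The functions $f_k$ are arbitrary. They may differ from one constraint to the next, and they need not be computable. A constraint may remember all of its reports. It also receives a report when $a_k=0$, so it knows how many errors have occurred. It is not told the other components of the EWC or the identity of the form. Nothing changes when there is no error.

The following learners are uncoupled:

- The truncated Perceptron $\theta_k\leftarrow\max(\theta_k+a_k,0)$, with any initial weights and any plasticity schedule indexed by the number of errors.
- Its variants with constraint-specific plasticities (Jesney and Tessier 2011), with plasticities adapted coordinate by coordinate (Duchi, Hazan, and Singer 2011), or with momentum.
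- Multiplicative rules such as Winnow (Littlestone 1988). Normalizing the weights does not change which data are errors, so it can be omitted.

The OT rule that demotes each undominated loser-preferrer by 1 is local but not uncoupled. It remains local if winner-preferrers are also promoted by a fixed amount.

### 2.3. Local feedback suffices for OT-consistent data

The next proposition is known in substance. It combines the analysis of constraint demotion (Tesar and Smolensky 1998; Boersma 1998) with the usual translation of rankings into weights.

**Proposition 1.** *Suppose that $|a_k|\le\beta$ throughout the data, where $\beta\ge1$. Let $r_k$ count the errors at which $b_k=1$. The local HG learner $\theta_k=(n\beta)^{-r_k}$ makes at most $n(n-1)/2$ errors on any OT-consistent training sequence.*

## 3. Uncoupled learning is slow in both frameworks

### 3.1. The counterexample

Take $m$ pairs of constraints $U_j,V_j$ and $m$ further constraints $X_j$. There are $m$ pieces of data. The case $m=3$ is shown in (3), with zeros omitted.

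(3)

| | $U_1$ | $V_1$ | $U_2$ | $V_2$ | $U_3$ | $V_3$ | $X_1$ | $X_2$ | $X_3$ |
|---|---|---|---|---|---|---|---|---|---|
| $\mathbf a_1$ | 1 | −1 | | | | | −1 | | |
| $\mathbf a_2$ | −1 | 1 | 1 | −1 | | | | −1 | |
| $\mathbf a_3$ | −1 | 1 | −1 | 1 | 1 | −1 | | | −1 |

In general, row $j$ has $(1,-1)$ on pair $j$, has $(-1,1)$ on every earlier pair, and has $-1$ on $X_j$. A *variant* of this data set is obtained by exchanging $U_j$ with $V_j$ for some values of $j$. Each row comes from its own underlying form with two candidates.

**Theorem 1.** *Every variant is OT-consistent, and its OT and HG typologies coincide. Every uncoupled HG or OT learner on these $3m$ binary constraints makes at least $2^m-1$ errors on some training sequence drawn from one variant.*

With 90 constraints, this is more than a billion errors. The learner of proposition 1 makes at most 4005.

### 3.2. Discussion

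Row $j$ tells pair $j$ its true order and misleads every earlier pair. An uncoupled pair cannot tell the two kinds of report apart. It can therefore be forced to need at least as many true reports as it gets misleading ones, and the total doubles with each pair. This is the familiar reasoning about searching with lies (see Pelc 2002), applied recursively.

It follows that no multiplicative rule or plasticity schedule of the kinds listed in subsection 2.2 is efficient. Neither is any OT rule that acts on each constraint's own violation differences alone.

Conversely, data from coinciding typologies are OT-consistent, so proposition 1 applies to them. On Magri's counterexample with ten constraints, that HG learner makes at most 45 errors. To separate the frameworks, one needs data that only HG can describe.

## 4. Local learning is much slower in HG than in OT

### 4.1. The separation

**Theorem 2.** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$. For every local HG learner on $n$ binary constraints, some HG-consistent training sequence causes at least*
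$$2^{c\sqrt n}\tag{4}$$
*errors.*

Proposition 1 and theorem 2 concern the same class of learners, the same error condition and the same range of violation counts. The only difference is whether the target is an OT grammar or an HG grammar.

The targets in theorem 2 come from a family that is fixed before the learner is chosen. The proof shows that each learner can be forced to be slow on all but a $2^{-\Omega(\sqrt n)}$ fraction of that family.

### 4.2. How the counterexample works

The difficulty is that the domination bit is a means of communication. One constraint can send a message by taking a very large weight, and another can read it by finding itself dominated. With unlimited memory, the constraints might use this channel to reconstruct the data and then run any algorithm. The training sequence must keep the channel useless for a very long time, whatever the rule is.

The target has *heavy* constraints of weight 4, *medium* constraints of weight 2 and *light* constraints of weight close to 1. The light constraints come in pairs, and the learner must discover which member of each pair is slightly heavier. There are two kinds of training round.

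In the first kind, the learner's weights mix up the three classes. Many constraints of a heavier class then lie below some threshold, and many constraints of a lighter class lie above it. Some of the former are made winner-preferring and somewhat more of the latter loser-preferring. The learner errs, and *every* loser-preferrer is undominated. The bit therefore tells no constraint anything new.

In the second kind, the classes are mostly in order. The datum then contains *shields*: one heavy constraint on one side and two medium constraints on the other. A shield contributes nothing under the target, since $4=2+2$. But it dominates the light constraints in the datum, so their bits are all 0. This step uses a gang effect, and it has no counterpart in OT.

The kind of round must not itself carry messages. It is therefore chosen from the *expected* distribution of the weights, which is fixed in advance. The construction keeps enough independence for the actual distribution to stay close to the expected one.

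Behind the shields, each pair receives reports that are independent of its true order. These reports are correlated across pairs, so that misleading ones are almost always outweighed by a true one. The same idea of concentrating failures in rare outcomes underlies the voting puzzle of Aspnes et al. (1994).

### 4.3. Discussion

Exponential lower bounds for the Perceptron go back to Minsky and Papert (1969). The closest general result that I know is due to Maass and Turán (1994). They show that halfspaces over a bounded integer grid can be learned with polynomially many errors, using algorithms for convex feasibility. They also prove an exponential lower bound for learners that modify each weight through a bounded number of commuting operations.

Their lower bound counts the weight vectors reachable in a given number of steps. It puts no limit on how the operations are selected, but it does not cover general plasticity schedules or dependence on the order of past updates. A local learner can reach exponentially many values of each weight, so counting does not apply to it.

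Another line of work limits the number of bits of memory (Marsden et al. 2022; Blanchard 2024; Yu and Blanchard 2026). It gives superpolynomial lower bounds for feasibility problems. These do not apply here either, because the constraints of a local learner may jointly store every datum. The restriction in (2) is on who knows what. In this respect it resembles uncoupledness in game dynamics (Hart and Mas-Colell 2003), from which I borrow the term.

## 5. No local rule improves on the Perceptron's error-bound

### 5.1. A matching lower bound

Define the *radius* and the *margin* of a finite HG-consistent data set by
$$\rho=\max_{\mathbf a}\|\mathbf a\|,\qquad \mu=\max_{\mathbf u\ge0,\ \|\mathbf u\|=1}\ \min_{\mathbf a}\ \langle\mathbf u,\mathbf a\rangle.\tag{5}$$
Started from zero, the truncated Perceptron makes at most $(\rho/\mu)^2$ errors. Novikoff's (1962) proof applies, because truncation neither increases $\|\boldsymbol\theta\|$ nor decreases $\langle\mathbf u,\boldsymbol\theta\rangle$ for $\mathbf u\ge0$.

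**Theorem 3.** *There are constants $c,C>0$ such that the following holds for all sufficiently large $n$ and all integers $1\le T\le2^{cn}$. Every local HG learner on $n$ constraints makes $T$ errors on some HG-consistent training sequence with*
$$(\rho/\mu)^2\le CT.\tag{6}$$
*The violation differences in this sequence are integers of size $O(\sqrt{nT})$.*

On the very same data, the truncated Perceptron makes at most $CT$ errors in any order. In this range, unlimited memory and the domination bit together improve its worst-case bound by at most a constant factor. Taking $T$ as large as possible gives a lower bound of $2^{\Omega(n)}$, with violation counts of $O(n)$ bits.

### 5.2. Three modules are enough

If the domination bit is withheld, much less isolation is needed. Call an HG learner *modular* if its constraints are divided into three modules, and the weights of each module are an arbitrary function of that module's components of the EWCs at past errors. Within a module, all information is shared.

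**Theorem 4.** *The conclusion of theorem 3 also holds for every modular HG learner whose three modules each contain at least $n/4$ constraints.*

Both proofs use the fact that three centered normal variables can be coupled to sum to zero, provided their standard deviations form a triangle. This is a basic case of *joint mixability* (see Wang and Wang 2016). Each of three parts of the learner sees almost pure noise, while the parts together always form a correct piece of data.

## 6. Conclusions

Table (7) collects the worst-case numbers of errors for binary constraints.

(7)

| | OT-consistent data | HG-consistent data |
|---|---|---|
| uncoupled learners | $2^{\Omega(n)}$ for every rule | $2^{\Omega(n)}$ for every rule |
| local learners | at most $n(n-1)/2$ for one rule | $2^{\Omega(\sqrt n)}$ for every rule |

The first row shows that strict domination alone does not make learning efficient. The second row identifies OT's advantage. One bit per constraint and per error is enough to assign blame efficiently in OT, and no use of that bit is enough in HG. In this sense Magri's thesis holds independently of the choice of update rule.

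The results have limits. They concern worst-case training sequences and learners without evaluation noise. The constants in theorems 2–4 are poor, and those theorems use very many distinct data, which I do not claim to be phonologically natural.

Rules that share numerical quantities among the constraints are not local. Examples of such quantities are the harmonies of the candidates and the number of winner-preferrers. Some limit on sharing is indispensable, since constraints that exchange arbitrary messages could run a polynomial algorithm of Maass and Turán.

I leave open whether $\sqrt n$ can be replaced by $n$ in theorem 2, and what happens with two modules in theorem 4.

## Appendix A. Proofs of proposition 1 and theorem 1

### A.1. Proof of proposition 1

Number the constraints so that $C_1\gg\dots\gg C_n$ is consistent with the data. At every error some loser-preferrer is undominated. Otherwise, the heaviest winner-preferrer would weigh at least $n\beta$ times as much as each of the at most $n-1$ loser-preferrers, giving $\langle\boldsymbol\theta,\mathbf a\rangle>0$. So every error increases $\sum_k r_k$.

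The inequalities $r_k\le k-1$ hold initially. If $C_k$ is an undominated loser-preferrer, consistency gives a winner-preferrer $C_h$ with $h<k$. Then $r_k\le r_h\le k-2$ before the update, so the inequalities are preserved. Hence $\sum_kr_k\le n(n-1)/2$. □

### A.2. Proof of theorem 1

A variant is given by signs $s_1,\dots,s_m$. Its row $j$ has $s_j(1,-1)$ on pair $j$, has $-s_i(1,-1)$ on each pair $i<j$, and has $-1$ on $X_j$.

*Typologies.* Rank the pairs in the order $m,m-1,\dots,1$, followed by the constraints $X_j$. Within pair $j$, put the winner-preferrer of row $j$ first. This ranking is consistent with every row. Moving a subset of the $X_j$ to the top reverses exactly the corresponding rows. So OT generates all $2^m$ choices of winners, and hence so does HG.

*Errors.* Let $T=2^m-1$ and $R_1=\{1,\dots,T\}$. We specify the entries of one pair at all $T$ times before turning to the next pair.

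Suppose $R_j$ is given. At times outside $R_j$, pair $j$ receives $(0,0)$. At a time $t\in R_j$, it receives $\sigma_j(t)(1,-1)$, where $\sigma_j(t)=1$ if currently $\theta_{U_j}\le\theta_{V_j}$, and $\sigma_j(t)=-1$ otherwise. These two current values are computed from the pair's earlier entries, which is possible because the learner is uncoupled. Let $s_j$ be a most frequent value of $\sigma_j$ on $R_j$, chosen arbitrarily if $R_j$ is empty. Put
$$R_{j+1}=\{t\in R_j:\sigma_j(t)=-s_j\}.$$
Then $|R_{j+1}|\le\lfloor|R_j|/2\rfloor$, so $R_{m+1}$ is empty.

For each $t$, let $j$ be the largest index with $t\in R_j$. The entries at time $t$ agree with row $j$ of the variant $(s_1,\dots,s_m)$. Complete that row with its $-1$ on $X_j$, which does not affect the values of the pairs.

Each winner-preferrer now has its own loser-preferring partner whose current value is at least as large. This gives (1b). It also gives (1a), since in HG the weight of $X_j$ is non-negative. By induction on $t$, the actual learner has the computed values and errs at all $T$ times. □

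## Appendix B. Neutralizing the domination bit

This appendix contains the part common to theorems 2 and 3. Fix a local HG learner. If necessary, extend its functions $f_k$ arbitrarily to all finite sequences of reports, with non-negative values. Fix positive integers $d$ and $K$, and put
$$\varepsilon=1/100,\qquad\kappa=(\varepsilon/20)^2.$$
We use Hoeffding's inequality: a sum of $d$ independent variables in $[0,1]$ deviates from its mean by at least $\lambda d$ with probability at most $2e^{-2\lambda^2d}$.

### B.1. Blocks, groups and populations

The constraints are arranged in *blocks*, and the blocks in *groups* of $d$.

One group consists of *shields*. A shield has one heavy and two medium constraints, with target weights $(4,2,2)$. The other groups consist of *light* blocks, all of size two or all of size three, with target weights in $[0.9,1.1]$. Leftover constraints have target weight 0 and always receive the report $(0,0)$.

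A *population* is the set of $d$ constraints that occupy a given position in the blocks of one group. Each population is heavy, medium or light.

Each light group comes with a *recipe*, to be specified in appendix C. The recipe takes a block's current weights $\mathbf x$ and a random coin. It returns an integer vector $\mathbf y$ with $\langle\mathbf x,\mathbf y\rangle\le0$. It does not depend on the target.

### B.2. The reference process

In each round of the reference process, every constraint receives a report and computes its next weight by $f_k$. The reports are manufactured, and we check afterwards when they are truthful. Each block uses its own coins. All coins are independent of each other and of the target.

The rounds are defined inductively, in such a way that each block's weights depend only on its own earlier coins. At the start of a round, let $\nu_P$ be the law of the weight of a uniformly chosen member of the population $P$. This law averages over all earlier coins, so it is not random. Put
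$$\mathrm{lo}(P)=\min\{x:\nu_P([0,x])\ge\varepsilon\},\qquad\mathrm{hi}(P)=\max\{x:\nu_P([x,\infty))\ge\varepsilon\}.\tag{8}$$
The mass strictly below $\mathrm{lo}(P)$ is at most $\varepsilon$, and so is the mass strictly above $\mathrm{hi}(P)$. Also $0\le\mathrm{lo}(P)\le\mathrm{hi}(P)$. There are two cases. In both, every report not mentioned is $(0,0)$.

**Inversion round.** Suppose that $\mathrm{lo}(P)\le\mathrm{hi}(Q)$ for some population $P$ of a strictly heavier class than $Q$. Fix such a pair and let $\tau=\mathrm{lo}(P)$.

- Each member of $P$ of weight at most $\tau$ receives $(K,0)$ with probability $\tfrac34\varepsilon/\nu_P([0,\tau])$.
- Each member of $Q$ of weight at least $\tau$ receives $(-K,1)$ with probability $\varepsilon/\nu_Q([\tau,\infty))$.

Both numbers are at most 1 by (8). The round is *typical* if the number of winner-preferrers lies in $[0.7\varepsilon d,\,0.8\varepsilon d]$ and the number of loser-preferrers lies in $[0.95\varepsilon d,\,1.05\varepsilon d]$.

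**Shielded round.** Otherwise, fix $\tau_1<\tau_2$ such that
$$\mathrm{hi}(Q)<\tau_1<\mathrm{lo}(M)\le\mathrm{hi}(M)<\tau_2<\mathrm{lo}(H)$$
for all light populations $Q$, both medium populations $M$ and the heavy population $H$. A light block is *regular* if all its weights are below $\tau_1$. A shield is *regular* if its medium weights lie in $(\tau_1,\tau_2)$ and its heavy weight exceeds $\tau_2$. The expected fraction of regular blocks is at least $1-3\varepsilon$ in each light group, and at least $1-5\varepsilon$ among the shields.

A regular shield with weights $\mathbf x$ *accepts* a sign $\sigma$ if $\langle\mathbf x,\sigma(1,-1,-1)\rangle\le0$. It accepts at least one sign. Fix a sign $\sigma$ for which the expected number of accepting shields is at least $0.475d$.

- Each regular shield that accepts $\sigma$ receives the entries $K\sigma(1,-1,-1)$. If $\sigma=-1$, its heavy constraint receives the bit 1.
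- Each regular light block receives the entries given by its recipe.

All other bits are 0. The round is *typical* if at least one regular shield accepts $\sigma$ and every light group has at least $0.9d$ regular blocks.

The kind of each round, together with its populations, thresholds, probabilities and sign, is not random. Call this information the *plan*.

### B.3. Typical rounds are real errors

**Lemma 1.** (i) *Each condition in the definition of a typical round depends on the coins of one group only. In the reference process, it fails with probability at most $2e^{-2\kappa d}$.*

(ii) *In a typical round, the vector $\mathbf a$ of entries is an error for the current weights, and all domination bits are truthful.*

(iii) *In a typical inversion round, $\langle\boldsymbol\theta^*,\mathbf a\rangle\ge Kd/500$. In a shielded round, the shields contribute 0 to $\langle\boldsymbol\theta^*,\mathbf a\rangle$.*

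*Proof.* (i) Each condition concerns a sum of $d$ independent indicators, one for each block of a group. It can fail only if the sum deviates from its mean by at least $\varepsilon d/20$. Hoeffding's inequality gives the bound.

(ii) In an inversion round, winner-preferrers weigh at most $\tau$ and loser-preferrers at least $\tau$. So all loser-preferrers are undominated. They are also more numerous, and $\tau\ge0$, so $\langle\boldsymbol\theta,\mathbf a\rangle\le0$.

In a shielded round, each block contributes at most 0 to $\langle\boldsymbol\theta,\mathbf a\rangle$. If $\sigma=1$, some winner-preferrer weighs more than $\tau_2$ and all loser-preferrers weigh less, so none is undominated. If $\sigma=-1$, the heaviest winner-preferrer has weight in $(\tau_1,\tau_2)$. Then the heavy loser-preferrers are undominated and the light ones are dominated.

(iii) In an inversion round with $P$ heavy,
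$$\langle\boldsymbol\theta^*,\mathbf a\rangle\ge(4\cdot0.7-2\cdot1.05)K\varepsilon d.$$
With $P$ medium, the lower bound is $(2\cdot0.7-1.1\cdot1.05)K\varepsilon d$. Both exceed $K\varepsilon d/5=Kd/500$. The claim about shields holds because $4=2+2$. □

In appendix C, we keep the plan and change only the joint distribution of the coins. Parts (ii) and (iii) hold for every outcome of the coins. If the first $T$ rounds are typical, induction shows that the actual learner, trained on the resulting EWCs, receives exactly the manufactured reports and makes $T$ errors. It remains to make the shielded rounds consistent with the target.

## Appendix C. Proofs of theorems 2, 3 and 4

### C.1. Proof of theorem 2

**Target and recipe.** Let $d$ be the largest integer with $2d^2+3d\le n$, and let $K=1$. There are $d$ light groups, called *levels* $\ell=1,\dots,d$, and their blocks are pairs. Each pair has an independent uniform sign $s$. At level $\ell$, its target weights are
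$$(1+s\delta_\ell,\ 1-s\delta_\ell),\qquad\delta_\ell=\tfrac1{10}(d+1)^{\ell-d}.\tag{9}$$

In a shielded round, the coin of a pair at level $\ell$ *calls* it with probability
$$p_\ell=1-\exp\big(-(2/3)^\ell\big).$$
For a pair with current weights $(x_1,x_2)$, put $\omega=1$ if $x_1\le x_2$, and $\omega=-1$ otherwise. The recipe returns $\omega(1,-1)$ if the pair is called, and $(0,0)$ if not. All entries of all EWCs thus lie in $\{-1,0,1\}$.

A pair is *active* if it is regular and called. It then contributes $2\omega s\delta_\ell$ to $\langle\boldsymbol\theta^*,\mathbf a\rangle$. A pair is *misleading* if $\omega s=-1$, whether or not it is active.

**Coupling the levels.** Say that a shielded round *starts well* if every level has at least $0.9d$ regular pairs and at most $0.6d$ misleading pairs. This is determined by the target and the earlier coins. In all other rounds, draw the coins independently, as in the reference process.

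Suppose the round starts well, and condition on the target and all earlier coins. Let $A_\ell$ be the event that some pair of level $\ell$ is active. Let $B_\ell$ be the event that some misleading pair of level $\ell$ is active. When the calls within each level are independent,
$$\Pr(B_\ell)\le1-e^{-0.6d(2/3)^\ell}=1-e^{-0.9d(2/3)^{\ell+1}}\le\Pr(A_{\ell+1}).\tag{10}$$

Draw the calls of level 1 from their product law. Having drawn level $\ell$, decide whether $A_{\ell+1}$ is to occur. It occurs with certainty if $B_\ell$ occurred. Otherwise it occurs with probability
$$\frac{\Pr(A_{\ell+1})-\Pr(B_\ell)}{1-\Pr(B_\ell)},$$
which lies in $[0,1]$ by (10). Then draw the calls of level $\ell+1$ from their product law conditioned on this decision. The overall probability of $A_{\ell+1}$ is unchanged. So each level keeps its product law, and
$$B_\ell\subseteq A_{\ell+1}\qquad(1\le\ell<d).\tag{11}$$

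**Consistency.** Suppose the round starts well, $A_1$ occurs and $B_d$ does not. Let $\ell$ be the highest level with an active pair. No active pair of that level is misleading: this follows from (11) if $\ell<d$, and from the assumption on $B_d$ if $\ell=d$. By (9) and lemma 1(iii),
$$\langle\boldsymbol\theta^*,\mathbf a\rangle\ge2\delta_\ell-2d\sum_{i<\ell}\delta_i=2\delta_1>0.\tag{12}$$

**Probability of failure.** In every round, the coins of any one group have their reference law, even conditionally on the target and on all earlier coins of all groups. Hence the target and the entire coin history of any one group have the same joint law as in the reference process.

This has two consequences. First, the bounds of lemma 1(i) still hold. Second, the signs $\omega$ of a level are independent of its target signs $s$. The number of misleading pairs at that level is therefore binomial with parameters $d$ and $1/2$, and it exceeds $0.6d$ with probability at most $2e^{-2\kappa d}$.

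In a round that starts well, $A_1$ fails with probability at most $e^{-0.6d}$. The event $B_d$ occurs with probability at most $dp_d\le d(2/3)^d$. Thus the probability that a given round is atypical, or yields an EWC inconsistent with the target, is at most
$$(2d+1)\,2e^{-2\kappa d}+e^{-0.6d}+d(2/3)^d\le e^{-\kappa d}$$
for large $d$.

Take $T=\lceil e^{\kappa d/2}\rceil$. With probability at least $1-2e^{-\kappa d/2}$, all $T$ rounds are typical and consistent with the target. By lemma 1, the learner then makes $T$ errors. In particular, such a sequence exists for all but a $2e^{-\kappa d/2}$ fraction of the targets (9). Since $d=\Theta(\sqrt n)$, the theorem follows. □

### C.2. Two facts

**Lemma 2.** *Let $\boldsymbol\gamma_1,\boldsymbol\gamma_2,\boldsymbol\gamma_3\in\mathbb R^d$ be nonzero, with lengths within a factor 2 of each other. There are jointly distributed vectors $\mathbf Y_1,\mathbf Y_2,\mathbf Y_3$, each standard normal in $\mathbb R^d$, such that $\sum_j\langle\boldsymbol\gamma_j,\mathbf Y_j\rangle=0$.*

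*Proof.* The lengths satisfy the triangle inequalities. So there are $\mathbf w_1,\mathbf w_2,\mathbf w_3\in\mathbb R^2$ with sum zero and $\|\mathbf w_j\|=\|\boldsymbol\gamma_j\|$. Let $\boldsymbol\xi$ be standard normal in $\mathbb R^2$. Let $\mathbf Y_j$ be $\langle\mathbf w_j,\boldsymbol\xi\rangle\boldsymbol\gamma_j/\|\boldsymbol\gamma_j\|^2$ plus an independent standard normal vector in $\boldsymbol\gamma_j^\perp$. Then $\mathbf Y_j$ is standard normal, and $\langle\boldsymbol\gamma_j,\mathbf Y_j\rangle=\langle\mathbf w_j,\boldsymbol\xi\rangle$. These three numbers sum to zero. □

The second fact is a standard consequence of the data-processing inequality for relative entropy. For probability laws $\mathbb P,\mathbb Q$ and an event $F$ with $\mathbb Q(F)\le q<1$,
$$\mathbb P(F)\le\frac{D(\mathbb P\|\mathbb Q)+\ln2}{\ln(1/q)}.\tag{13}$$

### C.3. Proof of theorem 3

**Target and recipe.** Let $d=\lfloor n/12\rfloor$ and $1\le T\le e^{\kappa d/2}$. Put
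$$\eta=\sqrt{\kappa/T},\qquad K=\lceil2500/\eta\rceil.\tag{14}$$
There are three light groups, and their blocks are triples. Let $E\subset\mathbb R^3$ be the plane orthogonal to $(1,1,1)$. Light block $i$ has target weights $(1,1,1)+\mathbf z_i/10$, where the $\mathbf z_i$ are independent uniform unit vectors in $E$.

For each possible vector of current weights of a block, fix a unit vector in $E$ orthogonal to it. Write $\mathbf v_i$ for the one that belongs to block $i$ in the current round. The block's coin is a standard normal number $Z_i$. The recipe returns $KZ_i\mathbf v_i$ with every component rounded down. Since the current weights are non-negative, their scalar product with this vector is at most 0, as required.

For light group $j$ in a shielded round, define $\boldsymbol\gamma_j\in\mathbb R^d$ as follows. Its $i$th component is $\langle\mathbf z_i,\mathbf v_i\rangle/10$ if block $i$ is regular, and 0 otherwise. Let $\mathbf Z_j$ be the group's vector of coins. Before rounding, the group contributes $K\langle\boldsymbol\gamma_j,\mathbf Z_j\rangle$ to $\langle\boldsymbol\theta^*,\mathbf a\rangle$. We always have $\|\boldsymbol\gamma_j\|^2\le d/100$.

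**Failure in the reference process.** Besides typicality, require of each light group in each shielded round that
$$0.4d\le\sum_i\langle\mathbf z_i,\mathbf v_i\rangle^2\le0.6d,\qquad\|\mathbf Z_j\|^2\le2d.\tag{15}$$
In the reference process, the $\mathbf v_i$ are independent of the target. Given them, the terms of the first sum are independent, lie in $[0,1]$ and have mean $1/2$. So the first condition fails with probability at most $2e^{-0.02d}$. The second fails with probability at most $(2/e)^{d/2}$, by the Chernoff bound for a chi-square variable.

For each of the four groups, let $F$ be the event that some condition on that group fails during the first $T$ rounds. It depends only on the target and that group's coins. For large $d$, its reference probability is at most $Te^{-\kappa d}\le e^{-\kappa d/2}$.

**The actual process.** In inversion rounds, draw the coins as before. In shielded rounds, put
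$$\mathbf Z_j=\mathbf Y_j+\eta\boldsymbol\gamma_j.$$
Here the $\mathbf Y_j$ are drawn afresh by lemma 2 if its hypothesis holds, and are independent standard normal vectors otherwise.

In either case, given the target and all earlier coins, $\mathbf Z_j$ is normal with mean $\eta\boldsymbol\gamma_j$ and identity covariance. The vector $\boldsymbol\gamma_j$ depends only on the target and the earlier coins of group $j$. Consider the joint law of the target and the coin history of that group. By the chain rule, its relative entropy with respect to the reference law is at most
$$T\cdot\tfrac12\eta^2\cdot\frac d{100}=\frac{\kappa d}{200}.$$
For the shields, the relative entropy is 0. By (13), each of the four failure events has probability at most $0.01+2\ln2/(\kappa d)$. For large $d$, there is therefore an outcome in which none occurs. Fix such an outcome. By lemma 1, the learner makes $T$ errors.

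**Radius and margin.** In a shielded round, at most $0.1d$ blocks of each light group are irregular. By (15),
$$0.003d\le\|\boldsymbol\gamma_j\|^2\le0.006d.$$
Lemma 2 was therefore used, and
$$\sum_j\langle\boldsymbol\gamma_j,\mathbf Z_j\rangle=\eta\sum_j\|\boldsymbol\gamma_j\|^2\ge0.009\eta d.$$
Rounding lowers $\langle\boldsymbol\theta^*,\mathbf a\rangle$ by at most the sum of the light target weights, which is $9d$. Since $K\eta\ge2500$,
$$\langle\boldsymbol\theta^*,\mathbf a\rangle\ge0.009K\eta d-9d\ge K\eta d/200.$$
The final bound also holds in inversion rounds, by lemma 1(iii) and $\eta\le0.4$.

Before rounding, each datum has squared norm at most $K^2(3d+6d)$. Rounding moves it by at most $3\sqrt d$. Hence $\rho\le4K\sqrt d$. Also $\|\boldsymbol\theta^*\|^2=24d+9.03d<36d$. Therefore
$$\frac\rho\mu\le\frac{4K\sqrt d\cdot6\sqrt d}{K\eta d/200}=\frac{4800}\eta.\tag{16}$$
This gives (6) with $C=4800^2/\kappa$. All entries have absolute value at most $\rho=O(\sqrt{nT})$. □

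### C.4. Proof of theorem 4

No shields or inversion rounds are needed. Use $d=\lceil n/4\rceil$ constraints from each module, and give the others zero entries and zero target weights. Let $1\le T\le e^{\kappa d/2}$, and take $\eta$ and $K$ as in (14). The target weights of module $j$ are $\mathbf 1+\mathbf s_j/10$, where the $\mathbf s_j$ are independent and uniform in $\{\pm1\}^d$.

In each round, let $\Pi_j$ be the orthogonal projection onto the subspace of $\mathbb R^d$ orthogonal to $\mathbf 1$ and to the module's current weights. The module receives $K\Pi_j\mathbf Z_j$ rounded down, so every datum is an error. Before rounding, the module contributes $K\langle\boldsymbol\gamma_j,\mathbf Z_j\rangle$ under the target, where $\boldsymbol\gamma_j=\Pi_j\mathbf s_j/10$. Again $\|\boldsymbol\gamma_j\|^2\le d/100$.

In place of (15), require that $\|\Pi_j\mathbf s_j\|^2\ge d/2$ and $\|\mathbf Z_j\|^2\le2d$. In the reference process, all $\mathbf Z_j$ are independent standard normal vectors, so $\Pi_j$ is independent of $\mathbf s_j$. The kernel of $\Pi_j$ has an orthonormal basis of at most two vectors. The first requirement can fail only if one of them, say $\mathbf e$, has $\langle\mathbf e,\mathbf s_j\rangle^2>d/4$. By Hoeffding's inequality for weighted sums of signs, this has probability at most $4e^{-d/8}$. So each module again fails within $T$ rounds with reference probability at most $e^{-\kappa d/2}$.

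Define the actual process as in C.3. The relative entropy bound is unchanged, so some outcome meets all requirements in all $T$ rounds. In that outcome $d/200\le\|\boldsymbol\gamma_j\|^2\le d/100$, so lemma 2 applies in every round. Hence
$$\langle\boldsymbol\theta^*,\mathbf a\rangle\ge0.015K\eta d-3.3d\ge K\eta d/200.$$
The bounds $\rho\le4K\sqrt d$ and $\|\boldsymbol\theta^*\|\le6\sqrt d$ also hold, and (16) follows. □

## References

Aspnes, James, Richard Beigel, Merrick Furst, and Steven Rudich. 1994. The expressive power of voting polynomials. *Combinatorica* 14:135–148.

Blanchard, Moïse. 2024. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720.

Boersma, Paul. 1998. *Functional phonology*. Doctoral dissertation, University of Amsterdam.

Boersma, Paul, and Joe Pater. 2016. Convergence properties of a gradual learning algorithm for Harmonic Grammar. In *Harmonic Grammar and Harmonic Serialism*, ed. John McCarthy and Joe Pater. Equinox.

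Duchi, John, Elad Hazan, and Yoram Singer. 2011. Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research* 12:2121–2159.

Hart, Sergiu, and Andreu Mas-Colell. 2003. Uncoupled dynamics do not lead to Nash equilibrium. *American Economic Review* 93:1830–1836.

Jesney, Karen, and Anne-Michelle Tessier. 2011. Biases in Harmonic Grammar: the road to restrictive learning. *Natural Language and Linguistic Theory* 29:251–290.

Legendre, Géraldine, Yoshiro Miyata, and Paul Smolensky. 1990. Harmonic Grammar: a formal multi-level connectionist theory of linguistic well-formedness: theoretical foundations. In *Proceedings of the 12th Annual Conference of the Cognitive Science Society*, 388–395.

Littlestone, Nick. 1988. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2:285–318.

Maass, Wolfgang, and György Turán. 1994. How fast can a threshold gate learn? In *Computational learning theory and natural learning systems*, vol. 1, 381–414. MIT Press.

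Magri, Giorgio. Ms. Error-driven learning in Harmonic Grammar. Rutgers Optimality Archive.

Magri, Giorgio. 2012. Convergence of error-driven ranking algorithms. *Phonology* 29:213–269.

Magri, Giorgio. 2016. Error-driven learning in Optimality Theory and Harmonic Grammar: a comparison. *Phonology* 33:493–532.

Marsden, Annie, Vatsal Sharan, Aaron Sidford, and Gregory Valiant. 2022. Efficient convex optimization requires superlinear memory. In *Proceedings of the 35th Conference on Learning Theory*.

Minsky, Marvin, and Seymour Papert. 1969. *Perceptrons*. MIT Press.

Novikoff, Albert B. J. 1962. On convergence proofs on Perceptrons. In *Proceedings of the Symposium on the Mathematical Theory of Automata*, vol. XII, 615–622.

Pelc, Andrzej. 2002. Searching games with errors: fifty years of coping with liars. *Theoretical Computer Science* 270:71–109.

Prince, Alan, and Paul Smolensky. 2004. *Optimality Theory: constraint interaction in generative grammar*. Blackwell.

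Tesar, Bruce, and Paul Smolensky. 1998. Learnability in Optimality Theory. *Linguistic Inquiry* 29:229–268.

Wang, Bin, and Ruodu Wang. 2016. Joint mixability. *Mathematics of Operations Research* 41:808–826.

Yu, Jialin, and Moïse Blanchard. 2026. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320.
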